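# Exploration Pays under Knightian Uncertainty: The Value of Privately Randomized Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entropy-regularized reinforcement learning (RL) treats the randomization of actions as a cost. We show that under Knightian uncertainty it can be a source of reward, when actions are drawn independently of the driving scalar $G$-Brownian motion. We first consider a scalar state, finitely many actions, bounded Lipschitz data and a uniformly positive diffusion coefficient. We assume that the optimal action switches on a nonempty finite set, that the diffusion coefficient jumps at each switch, that a margin condition holds, and that the value function is nowhere affine. Then the Gibbs policy with small temperature $\lambda$, sampled on a fine grid, has a larger worst-case reward than every non-randomized control, with no entropy bonus counted. The gain has exact order $1/\ln(1/\lambda)$. In an example where the diffusion coefficient changes sign, the gain does not vanish with $\lambda$. Finally, for bounded Lipschitz data and compact action sets in any state dimension, we prove that $O(\ln(1/\varepsilon))$ private random bits bring the agent within $\varepsilon$ of what it could guarantee if it were told the true model.

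## I. Introduction

An RL agent explores by drawing its actions at random. Wang et al. [1] described this mechanism in continuous time by averaging the drift and the variance of the state over the policy. They added an entropy bonus and found that the optimal policy is a Gibbs distribution. Bender and Thuan [2] and Jia et al. [3] justified the averaged equation as the limit in law of policies sampled on a time grid.

Li, Fei and Fei [4] carried this framework over to Peng's $G$-Brownian motion [5], whose volatility is known only to lie in an interval. They proposed averaged dynamics and derived a Hamilton-Jacobi-Bellman (HJB) equation and its Gibbs policy. In the linear-quadratic (LQ) case they obtained the exploration cost $\lambda/(2\rho)$, where $\rho$ is the discount rate. This cost does not depend on the ambiguity.

Decision theory suggests a different picture. Raiffa [6] observed that a coin toss can hedge an ambiguous bet, and Delage et al. [7] studied this effect in robust optimization. We therefore ask what a randomized policy is worth under $G$-Brownian motion when it is actually executed. There are three difficulties.

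1. Averaged dynamics cannot detect hedging. Their state is a function of the noise, so the worst-case volatility can follow it exactly.
2. An executed policy makes the state random even when the noise is given. Its worst case is no longer described by the HJB equation of [4].
3. All estimates must be uniform over a nondominated family of laws.

Our results are as follows.

- **The exploration cost is negative** (Theorem 1). Assumptions (A1)–(A3) below describe a scalar, finite-action model whose optimal feedback switches between different positive volatilities. In such a model the executed Gibbs policy beats the non-exploratory value by an amount of exact order $1/\ln(1/\lambda)$, for small $\lambda$ and mesh at most $\lambda^5$. This is larger than every positive power of $\lambda$.
- **Vanishing exploration can fail** (Proposition 3). In an example where the volatility changes sign, the gain stays bounded away from zero.
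- **A few private bits are nearly as good as knowing the model** (Theorem 2). For bounded Lipschitz data, compact actions and scalar noise, one initial lottery among $n$ controls approaches the value of an informed agent at a polynomial rate in $n$. The rate and its constant are independent of the state dimension.

In stochastic differential games with an observed state, mixed strategies serve to repair a failure of the Isaacs condition [8], [9]. That condition holds in Theorem 1. The gain arises instead because the state becomes hidden from nature, as in the deterministic game with a blind player in [10].

It is known that sampling a controlled volatility leaves extra noise in the limit [2], [3]. Under a single probability measure this noise does not change the law of the state predicted by [1]. We show that it changes the lower expectation.

Logarithmic rates are also known for the Euler scheme with a discontinuous diffusion coefficient. An upper bound is in [11], and a matching lower bound for the mean error is in [12]. Like [12], we use Le Gall's device of interpolating between two solutions [13], and our test functions are of Yamada-Watanabe type [14]. A mean error does not determine the gain, however. We need the probability of a separation of order one, uniformly over all volatility scenarios and with a drift that may also jump.

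Section II sets up the model and Section III treats the HJB equations. Section IV determines the exploration cost. Section V identifies the optimal randomized value, and Section VI concludes.

## II. Basic Model

### A. Preliminaries on Sublinear Expectations

Let $B$ be the canonical process on the continuous real paths starting at $0$, and let $0<\underline\sigma<\overline\sigma$. Let $\mathcal P$ be the set of laws under which $B$ is a martingale with
$$d\langle B\rangle_t=\gamma_t\,dt,\qquad \underline\sigma^2\le\gamma_t\le\overline\sigma^2 .$$
Then $B$ is a $G$-Brownian motion under $\hat{\mathbb E}=\sup_{P\in\mathcal P}E_P$ [5], [15]. The lower expectation is $\inf_{P\in\mathcal P}E_P$. We write
$$\widetilde G[a]=\tfrac12(\underline\sigma^2a^+-\overline\sigma^2a^-)=\min_{\gamma\in[\underline\sigma^2,\overline\sigma^2]}\tfrac12\gamma a .$$
Let $(\mathcal F_t)$ be the canonical filtration with the polar sets added. The process $\langle B\rangle$ and the solutions of Lipschitz equations driven by $B$ have versions that do not depend on $P$ [16].

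### B. Private Randomization

The state follows
$$dX_t=b(X_t,u_t)\,dt+\sigma(X_t,u_t)\,dB_t,\qquad X_0=x. \tag{1}$$
A *control* is a progressively measurable process with values in the action set $U$. A *randomized control* may also depend on a seed $\xi$, which is uniform on $[0,1]$ and independent of $B$ under every $P$. Seeds are included in the filtration from time $0$, and $E$ averages over both $B$ and the seeds. For $\rho>0$ put
$$\mathcal I_\tau[Y]=E\int_0^\tau e^{-\rho t}Y_t\,dt,\qquad \mathcal I=\mathcal I_\infty,\qquad J(u,P)=\mathcal I[r(X,u)].$$
We compare three values:
$$V^{\rm ne}=\sup_{u}\inf_PJ(u,P),\qquad V^{\rm r}=\sup_{u\ \rm randomized}\inf_PJ(u,P),\qquad V^*=\inf_P\sup_uJ(u,P).$$
The first is the non-exploratory value of [4]. The last is what an agent can guarantee if it is told $P$. Conditioning on the seed gives $V^{\rm ne}\le V^{\rm r}\le V^*$.

**Remark 1.** Independence of the seed means that the noise is exogenous. The volatility may depend on the agent's policy and on the whole past of $B$, but it does not react to the agent's coins. Our results rely on this. They do not concern an opponent who watches the state.

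## III. HJB Equations and the Gibbs Policy

In Sections III and IV the state is scalar. Positive constants $c,C$ may change from line to line. They may depend on the data and on $x$, but not on $\lambda$, the mesh $h$ or $P$.

**(A1)** The set $U$ is finite. The functions $b,\sigma,r$ are bounded and Lipschitz in the state, and $\sigma\ge c_0>0$.

For $\lambda\ge0$ let $\Psi_\lambda(y,u)=r(y,u)+b(y,u)v_\lambda'(y)+\sigma^2(y,u)\widetilde G[v_\lambda''(y)]$. With counting measure on $U$, the HJB equations of [4] are
$$\rho v_0=\max_u\Psi_0,\qquad \rho v_\lambda=\lambda\ln\sum_ue^{\Psi_\lambda/\lambda}\quad(\lambda>0). \tag{2}$$
The Gibbs policy is $\theta_\lambda(u|y)=\exp\big((\Psi_\lambda(y,u)-\rho v_\lambda(y))/\lambda\big)$. We write $v=v_0$.

**Lemma 1.** Assume (A1). For $\lambda\in[0,1]$, equation (2) has a unique solution in $C_b^2(\mathbb R)$. The functions $v_\lambda''$ are uniformly Lipschitz, and $\|v_\lambda-v\|_{C^2}\le C\lambda$.

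The proof is in Appendix A. Define two nonnegative functions, both bounded and Lipschitz in $y$:
$$g(y,u)=\rho v(y)-\Psi_0(y,u),\qquad \mu(y,\gamma)=\tfrac12\gamma v''(y)-\widetilde G[v''(y)].$$
They measure the mistakes of the agent and of nature, respectively. Let $u^*$ and $\gamma^*$ be Borel maps with $g(y,u^*(y))=\mu(y,\gamma^*(y))=0$. By Lemma 1, $\theta_\lambda$ is $C/\lambda$-Lipschitz in $y$, and
$$c\,e^{-g(y,u)/\lambda}\le\theta_\lambda(u|y)\le C\,e^{-g(y,u)/\lambda}. \tag{3}$$

We execute the policy as in [3]. At each time $t_j=jh$ the agent uses a fresh coin to draw an action from $\theta_\lambda(\cdot|X_{t_j})$, and holds it until $t_{j+1}$. This defines a randomized control $u^{\lambda,h}$. The *greedy control* $\bar u^h$ holds $u^*(X_{t_j})$ instead.

**Lemma 2.** Assume (A1) and let $h\le1$.

(i) For every randomized control $u$ and every $P\in\mathcal P$,
$$J(u,P)=v(x)+\mathcal I[\sigma^2(X,u)\mu(X,\gamma)]-\mathcal I[g(X,u)]. \tag{4}$$

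(ii) Let $Y$ be the state of a non-randomized control. There is $P\in\mathcal P$ such that every randomized control $u$, with state $X$, satisfies
$$J(u,P)\le v(x)+C\,\mathcal I[|X-Y|\wedge1]+C\sqrt h. \tag{5}$$

(iii) $V^{\rm ne}=v(x)$.

*Proof.* Part (i) is Itô's formula for $e^{-\rho t}v(X_t)$.

For (ii), build $P$ one interval at a time. The variable $Y_{t_j}$ is almost surely a function of the path of $B$ up to $t_j$. Let $B$ continue on $[t_j,t_{j+1}]$ as a Brownian motion with variance rate $\gamma^*(Y_{t_j})$. On that interval $\mu(X_t,\gamma_t)\le C(|X_t-Y_{t_j}|\wedge1)$, so (4) gives (5).

Taking $X=Y$ and $h\to0$ yields $V^{\rm ne}\le v(x)$. The greedy control has $g(X_t,u_t)\le C|X_t-X_{t_j}|$, so (4) yields the reverse inequality. ∎

## IV. Exploration Cost and Its Sign

### A. The Exact Order of the Cost

The exploration cost is the loss of worst-case reward caused by executing the Gibbs policy, with the entropy bonus left out:
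$$\mathcal C_{\lambda,h}=V^{\rm ne}-\inf_{P\in\mathcal P}J(u^{\lambda,h},P).$$
We make two assumptions on the non-exploratory problem.

**(A2)** There is a nonempty finite set $S$ such that $u^*$ is constant on each component of $\mathbb R\setminus S$, and $\sigma(z,u^*(z-))\ne\sigma(z,u^*(z+))$ for all $z\in S$. For some $c_1>0$ and $k\ge1$,
$$g(y,u)\ge c_1(\operatorname{dist}(y,S)\wedge1)^ke^{-k|y|}\qquad\text{whenever }u\ne u^*(y).$$

**(A3)** The function $v$ is not affine on any interval.

**Theorem 1.** Assume (A1)–(A3), and let $\rho>0$ and $x\in\mathbb R$. There are $c,C,\lambda_0>0$ such that, for $0<\lambda\le\lambda_0$ and $0<h\le\lambda^5$,
$$-\frac{C}{\ln(1/\lambda)}\le\mathcal C_{\lambda,h}\le-\frac{c}{\ln(1/\lambda)}.$$
In particular $V^{\rm ne}<V^{\rm r}\le V^*$, so the non-exploratory problem has no saddle point.

**Example.** An agent with an S-shaped reward chooses a low or a high exposure to the noise. Let $U=\{1,2\}$, $dX=u\,dB$, $r(y)=\operatorname{sgn}(y)(1-e^{-|y|})$, $\underline\sigma=1$ and $\overline\sigma=\rho=2$. Equation (2) becomes $2v=r+2v''$. Its solution is odd and has $v''(y)=-\frac14ye^{-|y|}$. The optimal action is $2$ for $y<0$ and $1$ for $y>0$, and the other action has $g\ge\frac38|y|e^{-|y|}$. Thus (A1)–(A3) hold.

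**Remark 2.** The averaged dynamics of [4] have a state adapted to $B$. The proof of Lemma 2 applies to them and bounds their worst-case reward by $v(x)$. Under (A1)–(A3) they therefore cannot describe the executed policy at small $\lambda$, even as $h\to0$. This does not conflict with a positive cost in a concave LQ problem. There, by Jensen's inequality, averaging a control over its seed never lowers the reward.

The idea of the proof is to run the policy twice with the same noise and independent coins. The coins matter only near $S$, but the jump of the volatility amplifies their effect. With probability of order $1/\ln(1/\lambda)$, one copy reaches a region where $v$ is convex while the other is in a region where $v$ is concave. No volatility is worst for both.

### B. Two Copies of the State

**Lemma 3.** Assume (A1) and (A2), and let $P\in\mathcal P$.

(i) Let $dZ=\beta_tdt+\varsigma_tdB_t$ with $Z_0=x$, $|\beta|\le\sup|b|$ and $c_0\le\varsigma\le\sup\sigma$. Then $\mathcal I[1_{\{Z\in I\}}]\le C|I|$ for every interval $I$, and $\mathcal I[e^{c|Z|}]\le C$.

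(ii) There is $\kappa>0$ such that, for $h\le\lambda\le1$, both $u^{\lambda,h}$ and $\bar u^h$ satisfy $\mathcal I[1_{\{u\ne u^*(X)\}}]\le C\lambda^\kappa$.

The proof is in Appendix B.

Let $X^0,X^1$ be the states of two randomized controls $u^0,u^1$, driven by the same $B$. Put
$$\Delta=X^1-X^0,\qquad X^\vartheta=X^0+\vartheta\Delta\quad(0\le\vartheta\le1).$$
Let $b^\vartheta,\sigma^\vartheta$ be the coefficients of $X^\vartheta$, and $\hat b,\hat\sigma$ those of $\Delta$. Note that $\sigma^\vartheta\ge c_0$. Let $\iota_t$ be the indicator that $u^i_t\ne u^*(X^i_t)$ for at least one $i\in\{0,1\}$.

Write $S_\varepsilon=\{y:\operatorname{dist}(y,S)\le\varepsilon\}$ and $\Pi_\varepsilon=\varepsilon^{-1}\int_0^11_{\{X^\vartheta\in S_\varepsilon\}}d\vartheta$. Then
$$\Pi_\varepsilon\le\frac{C}{\varepsilon+|\Delta|},\qquad \mathcal I[\Pi_\varepsilon]\le C, \tag{6}$$
the second bound by Lemma 3(i).

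Our test functions are sums of terms $f=\bar w\,\chi(\Delta)$, where $\bar w=\int_0^1w(X^\vartheta)d\vartheta$ and $w,\chi$ are $C^2$. Before the stopping times $\tau$ used below, they and their derivatives are bounded. Itô's formula therefore gives
$$E[e^{-\rho\tau}f_\tau]=f_0+\mathcal I_\tau[\mathcal Af], \tag{7}$$
where, with $w$ and its derivatives evaluated at $X^\vartheta$,
$$\mathcal Af=\chi\int_0^1\Big(b^\vartheta w'+\frac\gamma2(\sigma^\vartheta)^2w''-\rho w\Big)d\vartheta+\chi'\int_0^1(\hat bw+\gamma\hat\sigma\sigma^\vartheta w')\,d\vartheta+\frac\gamma2\hat\sigma^2\bar w\chi''. \tag{8}$$

We also need a bump function. Fix a smooth even convex $\psi$ with $\psi(y)=|y|$ for $|y|\ge1$. Given $z\in\mathbb R$, $R,\beta>0$ and $\varepsilon<R/2$, choose $q\ge3$ with $q(q-1)\ge\beta(R^2+qR)$, and set
$$w_z(y)=\Big(1-\frac\varepsilon R\,\psi\Big(\frac{y-z}\varepsilon\Big)\Big)_+^q .$$
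This function takes values in $[0,1]$ and is supported in $[z-R,z+R]$. With constants depending on $R$ and $\beta$ only,
$$\begin{gathered}w_z\ge c\ \text{ for }|y-z|\le R/2,\qquad |w_z'|\le C,\qquad 1-w_z\le C(\varepsilon+|y-z|),\\ w_z''\ge\beta(w_z+|w_z'|)\ \text{ for }|y-z|\ge\varepsilon,\qquad |w_z''|\le C/\varepsilon\ \text{ for }|y-z|\le\varepsilon.\end{gathered} \tag{9}$$

### C. Separation of the Copies

**Proposition 1.** Assume (A1) and (A2). Let $u^0,u^1$ be copies of $u^{\lambda,h}$ with independent seeds. There is $\delta>0$ with the following property. Let $\tau$ be the hitting time of a closed set by $(X^0,X^1)$, and suppose that $|\Delta|\le\delta$ on $[0,\tau]$. Then, for small $\lambda$, $h\le\lambda^5$ and all $P\in\mathcal P$,
$$E\big[e^{-\rho\tau};\,|X^0_\tau|\le C\big]\ge\frac c{\ln(1/\lambda)}.$$

*Proof.* Let $\ell=\ln(1/\lambda)$. Fix $z\in S$, and take $R$ so large that $S\cup\{x\}$ lies within $R/2-2$ of $z$. Let $w=w_z$ with $\varepsilon=\lambda$. We will choose $\beta$ first, then $M\ge2$, and put $\delta=1/M$. Let $\chi$ be the even function with
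$$\chi(0)=1,\qquad \chi''(\Delta)=\frac M{\lambda+|\Delta|}+M^2\ell .$$
For $|\Delta|\le\delta$ and $\lambda\le1/2$, integration gives
$$|\chi'|\le2M\ell\le\frac{2\chi''}M,\qquad \chi\le1+|\Delta\chi'|\le1+2\ell,\qquad \frac{\chi}{\lambda+|\Delta|}\le\frac{3\chi''}M. \tag{10}$$
Also $|\Delta\chi'|\le2\chi$, because $\chi'$ is concave on $[0,\infty)$. Set $f=\bar w\chi(\Delta)$ and $\varphi=\hat\sigma^2\bar w\chi''$. Let $\mathcal N$ be the event that the segment between $X^0$ and $X^1$ meets $S_\lambda$.

Outside $\mathcal N$ the two states have the same greedy action, so $|\hat b|+|\hat\sigma|\le C(|\Delta|+\iota)$. By (9), the first two terms of (8) sum to at least
$$(c\beta-C)\,\chi\int_0^1(w+|w'|)\,d\vartheta-C_\beta M\ell\,\iota,$$
where $c,C$ do not depend on $\beta$ or $M$. Fix $\beta\ge C/c$.

On $\mathcal N$ the same two terms sum to at least $-C(\chi+\chi\Pi_\lambda+|\chi'|)$. By (6) and (10), this is at least $-C\chi''/M$. In all cases, with $C$ independent of $M$,
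$$\mathcal Af\ge\frac{\underline\sigma^2}2\varphi-\frac CM\chi''1_{\mathcal N}-CM\ell\,\iota. \tag{11}$$

The quantity $\varphi$ depends on the two states and the two actions. Let $\bar\varphi$ be its average over actions drawn from $\theta_\lambda(\cdot|X^0)\otimes\theta_\lambda(\cdot|X^1)$. We claim that $\bar\varphi\ge c\chi''1_{\mathcal N}$, with $c$ independent of $M$ once $M$ is large.

Indeed, on $\mathcal N$ there is $z'\in S$ such that the lower state is at most $z'+\lambda$ and the upper state is at least $z'-\lambda$. Both are within $\delta+\lambda$ of $z'$. Hence $g\le C\lambda$ for the action $u^*(z'-)$ at the lower state and for the action $u^*(z'+)$ at the upper state. By (3), this pair of actions has probability at least $c$. For this pair $|\hat\sigma|\ge c$ by (A2), and $\bar w\ge c$ by (9). This proves the claim.

We can now fix $M$ so large that (11) implies
$$\mathcal Af\ge\tfrac12\underline\sigma^2(\varphi-\bar\varphi)-C\ell\,\iota .$$
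Both $\varphi$ and $\bar\varphi$ are bounded by $C/\lambda$ and are $C/\lambda^2$-Lipschitz in the states. In $\mathcal I_\tau[\varphi-\bar\varphi]$, replace the states and the indicator $1_{\{t<\tau\}}$ on each interval $[t_j,t_{j+1})$ by their values at $t_j$. The error is at most $C\sqrt h/\lambda^2\le C\sqrt\lambda$. The resulting expectation is zero, because the coins used at $t_j$ are fresh.

By (7) and Lemma 3(ii), for small $\lambda$,
$$E[e^{-\rho\tau}f_\tau]\ge w(x)-C\sqrt\lambda-C\ell\lambda^\kappa\ge c.$$
Since $f_\tau\le(1+2\ell)1_{\{|X_\tau^0-z|\le R+1\}}$, the result follows. ∎

The matching upper bound does not use the form of the policy.

**Proposition 2.** Assume (A1) and (A2). For all small $\varepsilon>0$, any two randomized controls and any $P\in\mathcal P$ with $\mathcal I[\iota]\le\varepsilon$ satisfy
$$\mathcal I[|\Delta|\wedge1]\le\frac C{\ln(1/\varepsilon)}.$$

*Proof.* Now let $\ell=\ln(1/\varepsilon)$. Choose $R$ so small that the bumps $w_z$, $z\in S$, have disjoint supports, and put $w=1-\sum_{z\in S}w_z$. By (9),
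$$0\le w\le C(\varepsilon+\operatorname{dist}(\cdot,S)),\qquad -w''\ge\beta(1-w+|w'|)\ \text{ outside }S_\varepsilon .$$
Let $\phi$ be even, with $\phi(0)=0$ and $\phi''=1/(\ell(\varepsilon+|\Delta|))$. Let $Q=(\varepsilon^{1/2}+\Delta^2)^{1/2}$ and
$$f=\phi(\Delta)-Q^{1+p}+\eta\,\bar w\,Q^p,\qquad \tau=\inf\{t:|\Delta_t|=\delta\}.$$
We choose $p\in(0,1)$, $\beta$, $\eta\le1$ and $\delta\le1/4$ in this order. We then take $\varepsilon$ small, with $\varepsilon^{1/4}\le\delta$. Before $\tau$ we have $|\phi'|\le1$ and
$$|(Q^p)'|\le pQ^{p-1},\quad (Q^p)''\le pQ^{p-2},\quad |(Q^{1+p})'|\le2Q^p,\quad (Q^{1+p})''\ge pQ^{p-1}.$$
Call a time *bad* if $\iota=1$ or if one of the two states lies in $S_\varepsilon$. By Lemma 3(i), $\mathcal I[1_{\rm bad}]\le C\varepsilon$. We estimate (8) in three cases.

*Case 1: the time is not bad and the segment between the states avoids $S_\varepsilon$.* The actions agree, so $|\hat b|+|\hat\sigma|\le C|\Delta|$. Thus $\mathcal A(\phi-Q^{1+p})\le CQ$. For $p$ small and $\beta$ large,
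$$\mathcal A(\bar wQ^p)\le Q^p\int_0^1\big(C|w'|+cw''+(Cp-\rho)w\big)d\vartheta\le-\frac\rho2Q^p.$$

*Case 2: the time is not bad and the segment meets $S_\varepsilon$.* For small $\delta$, the segment contains exactly one component of $S_\varepsilon$. Hence $\Pi_\varepsilon=2/|\Delta|$ and $\bar w\le C|\Delta|$. By (A2), $|\hat\sigma|\ge c$. Therefore
$$\mathcal A(\phi-Q^{1+p})\le C+C\Pi_\varepsilon/\ell-cQ^{p-1},\qquad \mathcal A(\bar wQ^p)\le CQ^p/|\Delta|.$$
Treating $|\Delta|\ge\varepsilon^{1/4}$ and $|\Delta|<\varepsilon^{1/4}$ separately shows that $Q^p/|\Delta|\le2Q^{p-1}+\varepsilon^{p/4}\Pi_\varepsilon$. For small $\eta$ we obtain $\mathcal Af\le C-cQ^{p-1}+C\Pi_\varepsilon/\ell$.

*Case 3: the time is bad.* By (6), $Q^p\Pi_\varepsilon\le C\varepsilon^{p/4-1}$. Also $Q^{p-2}\le\varepsilon^{-1/2}$ and $\phi''\le1/(\varepsilon\ell)$. Hence $\mathcal Af\le C/(\varepsilon\ell)$.

The constants above do not depend on $\delta$, and $Q\le2\delta$. For small $\delta$ the three cases give
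$$\mathcal Af\le-cQ^p+\frac C\ell\Pi_\varepsilon+\frac C{\varepsilon\ell}1_{\rm bad}.$$
We also require $(2\delta)^{1+p}\le\delta/2$. Since $\phi(\delta)\to\delta$ as $\varepsilon\to0$, we have $f_\tau\ge\delta/4$ on $\{\tau<\infty\}$. Moreover $f_0\le\varepsilon^{p/4}$. Now (6) and (7) yield
$$\frac\delta4E[e^{-\rho\tau}]+c\,\mathcal I_\tau[Q^p]\le\frac C\ell.$$
Finally, $\mathcal I[|\Delta|\wedge1]\le\mathcal I_\tau[Q^p]+E[e^{-\rho\tau}]/\rho$. ∎

### D. Proof of Theorem 1

*The gain is at most $C/\ln(1/\lambda)$.* Let $Y$ be the state of $\bar u^h$, and take $P$ from Lemma 2(ii). By Lemma 3(ii), Proposition 2 applies to $u^{\lambda,h}$ and $\bar u^h$ with $\varepsilon=C\lambda^\kappa$. Then (5) gives $J(u^{\lambda,h},P)\le v(x)+C/\ln(1/\lambda)$.

*The gain is at least $c/\ln(1/\lambda)$.* Fix any $P\in\mathcal P$, and take the two copies and the number $\delta$ of Proposition 1.

**Step 1: creating a gap.** By (A3), the bounded function $v$ is not constant, so it is neither convex nor concave. The sets $\{v''>0\}$ and $\{v''<0\}$ are therefore nonempty. Their union is dense by (A3), so their closures meet. Hence there are arbitrarily close points $z_\pm$ with $\pm v''(z_\pm)>0$.

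Put $\sigma^*(y)=\sigma(y,u^*(y))$ and $\Lambda(y)=\int_0^yds/\sigma^*(s)$. The map $\Lambda$ is bi-Lipschitz. Choose $z_\pm$ with $d_0:=|\Lambda(z_+)-\Lambda(z_-)|\le\delta/\sup\sigma$, and let
$$\tau=\inf\{t:|\Lambda(X^1_t)-\Lambda(X^0_t)|=d_0\}.$$
Proposition 1 applies to $\tau$. Thus the event $E_0=\{\tau<\infty,\ |X^0_\tau|\le C\}$ satisfies
$$E[e^{-\rho\tau};E_0]\ge c/\ln(1/\lambda). \tag{12}$$
On $E_0$ there is a number $a$, known at time $\tau$, such that
$$\{\Lambda(X^0_\tau)+a,\ \Lambda(X^1_\tau)+a\}=\{\Lambda(z_+),\Lambda(z_-)\}.$$
It satisfies $|a|\le a_0$ for a constant $a_0$.

**Step 2: moving the pair.** We work on $E_0$, conditionally on the past at $\tau$. Let $\eta>0$ be small, let $N\ge1$ be large, and put $\varsigma=\operatorname{sgn}a$. Define $\tau'$ by $N(\langle B\rangle_{\tau'}-\langle B\rangle_\tau)=|a|$, so that $\tau'-\tau\le C/N$. The density
$$\exp\big(\varsigma N(B_{\tau'}-B_\tau)-N|a|/2\big)$$
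has mean $1$ and second moment at most $e^{Na_0}$. For $\tau\le t\le\tau'+1/N$, write
$$X^i_t=X^i_\tau+\varsigma N\int_\tau^{t\wedge\tau'}\sigma(X^i,u^i)\,d\langle B\rangle+R^i_t .$$
Under the tilted law, Girsanov's theorem shows that $R^i$ has bounded drift and bounded volatility, uniformly in $N$. Its supremum therefore has second moment at most $C/N$.

For $N=N(\eta)$ large, the event $E_1=\{\sup|R^i|\le\eta,\ i=0,1\}$ thus has tilted probability at least $1/2$. By Cauchy-Schwarz, its original conditional probability is at least $e^{-Na_0}/4$.

Let $E_2=\{\int_\tau^{\tau'}\iota\,dt\le\eta/N\}$. Markov's inequality and Lemma 3(ii) give $E[e^{-\rho\tau};E_0\setminus E_2]\le C_\eta\lambda^\kappa$. With (12) we get, for small $\lambda$,
$$E[e^{-\rho\tau};E_0\cap E_1\cap E_2]\ge c_\eta/\ln(1/\lambda). \tag{13}$$

On this event the process
$$Y^i_t=X^i_\tau+\varsigma N\int_\tau^{t\wedge\tau'}\sigma^*(X^i)\,d\langle B\rangle$$
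stays within $C\eta$ of $X^i$ on $[\tau,\tau'+1/N]$. Use the clock $s=N(\langle B\rangle_t-\langle B\rangle_\tau)\in[0,|a|]$. In this clock $Y^i$ is monotone with speed at least $c_0$, and almost everywhere
$$\frac{d}{ds}\Lambda(Y^i)=\varsigma\,\frac{\sigma^*(X^i)}{\sigma^*(Y^i)}.$$
The right side is bounded. It equals $\varsigma+O(\eta)$ unless $Y^i$ is within $C\eta$ of $S$, which lasts for a clock time $O(\eta)$. Hence $\Lambda(Y^i_{\tau'})=\Lambda(X^i_\tau)+a+O(\eta)$, with constants independent of $N$. Throughout $[\tau',\tau'+1/N]$, one copy is therefore within $C\eta$ of $z_+$ and the other is within $C\eta$ of $z_-$.

**Step 3: nature's mistake.** Fix $\eta$ so small that $\pm v''\ge c$ on these two neighborhoods. During the interval just described,
$$\mu(X^0,\gamma)+\mu(X^1,\gamma)\ge\frac c2\big[(\gamma-\underline\sigma^2)+(\overline\sigma^2-\gamma)\big]=\frac c2(\overline\sigma^2-\underline\sigma^2).$$
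The pairs $(X^0,B)$ and $(X^1,B)$ have the same law, and $\mu\ge0$. So (13) implies $\mathcal I[\mu(X^0,\gamma)]\ge c/\ln(1/\lambda)$. By Lemma 3(ii), $\mathcal I[g(X^0,u^0)]\le C\lambda^\kappa$. Identity (4) now gives, for small $\lambda$,
$$J(u^{\lambda,h},P)\ge v(x)+c/\ln(1/\lambda).$$
The constants do not depend on $P$, and $V^{\rm ne}=v(x)$. ∎

### E. Vanishing Exploration

Theorem 1 shows that the effect of exploration vanishes as $\lambda\to0$, but only logarithmically. Without positivity of $\sigma$, it need not vanish at all.

**Proposition 3.** Let $U=\{-1,1\}$, $dX=u\,dB$, $x=0$, and
$$r(y,u)=\rho\sin y-\widetilde G[-\sin y]-\min\{(uy)^-,1\}.$$
For all $\lambda,h\in(0,1]$,
$$\mathcal C_{\lambda,h}\le-\frac{\underline\sigma^2(\overline\sigma^2-\underline\sigma^2)}{4\rho(\rho+2\overline\sigma^2)}+\frac{\lambda+\overline\sigma\sqrt h}{\rho}.$$

*Proof.* The proofs of Lemmas 1 and 2 use only $|\sigma|\ge c_0$, so both apply. Here $v=\sin$, $g=\min\{(uy)^-,1\}$ and $\theta_\lambda\propto e^{-g/\lambda}$. Since $\theta_\lambda(-u|-y)=\theta_\lambda(u|y)$, the pairs $(X,B)$ and $(-X,B)$ have the same law. Also
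$$\mu(y,\gamma)+\mu(-y,\gamma)=\tfrac12(\overline\sigma^2-\underline\sigma^2)|\sin y|.$$
Hence $\mathcal I[\mu]\ge\frac14(\overline\sigma^2-\underline\sigma^2)\,\mathcal I[\sin^2X]$. Itô's formula gives
$$\rho\,\mathcal I[\sin^2X]=\mathcal I[\gamma(1-2\sin^2X)]\ge\underline\sigma^2/\rho-2\overline\sigma^2\mathcal I[\sin^2X].$$
Finally, $ge^{-g/\lambda}\le\lambda$ and $g$ is $1$-Lipschitz, so $\mathcal I[g]\le(\lambda+\overline\sigma\sqrt h)/\rho$. Insert these bounds in (4). ∎

## V. The Optimal Randomized Value

The HJB equation (2) thus does not in general give the value of randomized control. We now identify that value, without assuming (A1)–(A3). Let
$$V_n=\sup_{u^1,\dots,u^n}\ \inf_{P\in\mathcal P}\ \frac1n\sum_{i=1}^nJ(u^i,P),$$
where the $u^i$ are non-randomized. This is the value of one initial lottery among $n$ controls. It is also the value of an ordinary non-exploratory problem, for $n$ copies of the state driven by the same $B$.

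**Theorem 2.** Let the state in (1) take values in $\mathbb R^d$, with $B$ scalar, and let $U$ be a compact subset of a Euclidean space. Suppose that $b,\sigma,r$ are continuous, bounded by $L$, and $L$-Lipschitz in the state. Put
$$\rho_0=\overline\sigma^2\big(2L/\underline\sigma^2+4L^2\big),\qquad \alpha=\tfrac14\min\{1,\rho/\rho_0\}.$$
Then $V^{\rm r}=V^*$, and for $n\ge2$,
$$0\le V^*-V_n\le Cn^{-\alpha}(\ln n)^3 .$$
The constant $C$ depends only on $L,\rho,\underline\sigma,\overline\sigma$.

A mixed strategy in a finite game can be sparsified by sampling, at a cost logarithmic in the number of opposing strategies [17], [18]. Here nature has too many strategies for that argument. We show the agent's strategy a substitute volatility path that carries few bits, and steer this path by extremal aiming in the sense of Krasovskii and Subbotin [19].

*Proof.* Constants $C$ in this proof depend only on $L,\rho,\underline\sigma,\overline\sigma$.

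**Step 1: time change and minimax.** Let $A$ be the inverse of $\langle B\rangle$, and put $W_s=B_{A_s}$, $\underline a=\overline\sigma^{-2}$ and $\overline a=\underline\sigma^{-2}$. As $P$ varies, the law of $(W,A)$ ranges over the set $\mathcal Q$ of laws under which $W$ is a Brownian motion in the filtration of the pair and $A$ starts at $0$ with slope in $[\underline a,\overline a]$. This set is convex and weakly compact. In the new clock $dX=b\,dA+\sigma\,dW$. Truncating the reward at an integer time $T\ge1$ changes it by at most $Ce^{-\rho\underline aT}$.

Take a dyadic mesh $h$, put $N=T/h$, and write $W_j,A_j$ for the values at $jh$. In this proof $\Delta$ denotes the forward difference. For actions $u=(u_j)$, define $x_0=x$ and
$$x_{j+1}=x_j+b(x_j,u_j)\Delta A_j+\sigma(x_j,u_j)\Delta W_j,\qquad \Gamma(W,A,u)=\sum_{j<N}e^{-\rho A_j}r(x_j,u_j)\Delta A_j .$$
Then $|\Gamma|\le C$. For controls constant on the grid cells, the standard Euler estimate shows that $E\Gamma$ is within $C_T\sqrt h$ of the truncated reward, uniformly in the control and the law.

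Consider rules that, on some dyadic grid, draw actions from a finite subset of $U$ with probabilities depending continuously on the past grid values of $(W,A)$. The truncated reward of such a rule is affine on $\mathcal Q$. It is continuous, being a uniform limit of continuous Euler rewards. Under a fixed law, every control is a limit in measure of such rules, and the rewards converge by Gronwall's inequality.

For a family of continuous affine functions on a compact convex set, the minimum of their supremum equals the supremum, over finite mixtures, of the minimum [20]. Apply this, and then refine the grid. For every sufficiently small $h$ we obtain a seeded nonanticipative rule $\pi$ with
$$E_Q\int_0^1\Gamma\big(W,A,\pi(\xi;W,A)\big)\,d\xi\ge V^*-Ce^{-\rho\underline aT}\qquad\text{for all }Q\in\mathcal Q. \tag{14}$$
Put $K=\sqrt n$. We take $h$ so small that also $K\overline ah\le1$, $\overline a^2h\le1$ and $C_T\sqrt h\le e^{-\rho\underline aT}$.

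**Step 2: a substitute clock.** Let $\mathcal G_j$ be the information in $(W,A)$ at time $jh$, and let $\Phi$ be the standard normal distribution function. Put
$$\zeta_j=\Phi(\Delta W_{j+1}/\sqrt h),\qquad m_j=1_{\{\zeta_j\le K\Delta A_j\}}.$$
Then $m_j$ is $\mathcal G_{j+2}$-measurable and $E[m_j|\mathcal G_{j+1}]=K\Delta A_j$.

We define a clock $\tilde A$, common to all seeds, by recursion from $\tilde A_0=0$. Let $u^\xi_j=\pi_j(\xi;W,\tilde A)$, and let $\tilde x^\xi_j$ be the Euler states for $(W,\tilde A,u^\xi)$. Set
$$f^\xi_j=\big(b(\tilde x^\xi_j,u^\xi_j),\ 1,\ e^{-\rho\tilde A_j}r(\tilde x^\xi_j,u^\xi_j)\big),\qquad \hat D^\xi_j=\sum_{i<j}f^\xi_i\Big(\frac{m_i}K-\Delta\tilde A_i\Big).$$
With the inner product of $L^2(d\xi)$, choose
$$\Delta\tilde A_j=\overline ah\ \text{ if }\langle\hat D_{j-1},f_j\rangle>0,\qquad \Delta\tilde A_j=\underline ah\ \text{ otherwise}.$$
Both $u_j^\xi$ and $\Delta\tilde A_j$ are $\mathcal G_j$-measurable. So each $u^\xi$ defines a control. After linear interpolation and extension, the law of $(W,\tilde A)$ lies in $\mathcal Q$. Therefore (14) applies to $\tilde\Gamma^\xi=\Gamma(W,\tilde A,u^\xi)$.

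By construction, $\langle\hat D_{j-1},f_j\rangle(\Delta A_j-\Delta\tilde A_j)\le0$. Also $E\|\hat D_j-\hat D_{j-1}\|\le Ch$. Conditioning on $\mathcal G_{j+1}$ gives
$$E\|\hat D_{j+1}\|^2-E\|\hat D_j\|^2\le2E\big[\langle\hat D_j,f_j\rangle(\Delta A_j-\Delta\tilde A_j)\big]+\frac{Ch}K\le Ch^2+\frac{Ch}K\le\frac{Ch}K.$$
Hence $Z^\xi=|\hat D_N^\xi|^2+h\sum_{j<N}|\hat D_j^\xi|^2$ satisfies
$$E\int_0^1Z^\xi d\xi\le CT^2/K. \tag{15}$$
Let $D^\xi_j=\sum_{i<j}f^\xi_i(\Delta A_i-\Delta\tilde A_i)$. For each $\xi$, the difference $\hat D_j^\xi-D_j^\xi$ is a sum of martingale differences, so
$$E|\hat D^\xi_j-D^\xi_j|^2\le CT/K. \tag{16}$$

**Step 3: choosing $n$ seeds.** The quantities $\tilde\Gamma^\xi$ and $Z^\xi$ are functions of $(\xi,W,m)$ alone. Let $\nu=\#\{j<N:\zeta_j\le K\overline ah\}$. This is a function of $W$ and is binomial with mean $K\overline aT$. Given $W$, at most $2^\nu$ sequences $m$ can occur. For each of them, $Z^\xi\le R:=CT(\nu/K+T)^2$.

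Fix $W$ and draw $\xi_1,\dots,\xi_n$ independently and uniformly. Averaging over these seeds gives
$$E_\xi\max_m\Big|\frac1n\sum_i\tilde\Gamma^{\xi_i}-\int\tilde\Gamma^\xi d\xi\Big|\le C\sqrt{\frac{\nu+1}n},$$
$$E_\xi\max_m\Big(\frac1n\sum_iZ^{\xi_i}-2\int Z^\xi d\xi\Big)^+\le\frac{R(\nu+1)}n .$$
The first bound is Hoeffding's maximal inequality. For the second, $e^z\le1+2z$ on $[0,1]$ implies $E_\xi\exp\big((\sum_iZ^{\xi_i}-2n\int Z^\xi d\xi)/R\big)\le1$ for each $m$. Sum over $m$ and apply Jensen's inequality.

Integrated over $W$, the right sides are at most $C\sqrt T\,n^{-1/4}$ and $CT^4n^{-1/2}$. By Markov's inequality, some deterministic seeds satisfy both integrated bounds up to a factor $3$. The law of $W$ is the same under every $P$, so these seeds work for all $P$. From (14)–(16),
$$\frac1n\sum_iE_P\tilde\Gamma^{\xi_i}\ge V^*-Ce^{-\rho\underline aT}-C\sqrt T\,n^{-1/4},\qquad \frac1n\sum_iz_i\le CT^4n^{-1/2}, \tag{17}$$
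where $z_i=E_P\big[|D_N^{\xi_i}|^2+h\sum_{j<N}|D_j^{\xi_i}|^2\big]$.

**Step 4: returning to the true clock.** Fix $\xi=\xi_i$ and drop it from the notation. Let $x_j$ be the Euler states for $(W,A,u)$. Let $y_j$ be $x_j-\tilde x_j$ minus the first block of $D_j$. Then
$$y_{j+1}=y_j+[b(x_j,u_j)-b(\tilde x_j,u_j)]\Delta A_j+[\sigma(x_j,u_j)-\sigma(\tilde x_j,u_j)]\Delta W_j .$$
Each bracket has norm at most $L(|y_j|+|D_j|)$. With $\kappa_0=2L\overline a+4L^2=\rho_0\underline a$, it follows that
$$E|y_{j+1}|^2\le(1+2\kappa_0h)E|y_j|^2+2\kappa_0hE|D_j|^2 .$$
Thus $E|y_j|^2\le Ce^{2\kappa_0jh}z_i$. The second block of $D_j$ equals $A_j-\tilde A_j$, so
$$|\Gamma(W,A,u)-\tilde\Gamma|\le|D_N|+Ch\sum_{j<N}e^{-\rho\underline ajh}(|y_j|+|D_j|).$$
The right side has expectation at most $CTe^{(\rho_0-\rho)^+\underline aT}\sqrt{z_i}$. Combining this with (17) and the Euler estimate gives
$$V^*-V_n\le Ce^{-\rho\underline aT}+CT^3e^{(\rho_0-\rho)^+\underline aT}n^{-1/4}.$$
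Take $T=\lceil\ln n/(4\underline a\max\{\rho,\rho_0\})\rceil$ to obtain the stated rate. Since $V_n\le V^{\rm r}\le V^*$, we also get $V^{\rm r}=V^*$. ∎

## VI. Conclusion

When ambiguous noise is exogenous, random actions hide the state from the worst-case volatility. In the scalar switching models of Theorem 1, this benefit has order $1/\ln(1/\lambda)$ and outweighs the loss from suboptimal actions. In the setting of Theorem 2, the full benefit equals the value of being told the model, and logarithmically many private bits nearly attain it. Two consequences for algorithms follow.

- **Policy evaluation.** A robust critic built on averaged dynamics can misjudge even the sign of the exploration cost.
- **Policy design.** A finite ensemble of controls, optimized jointly and sampled once at the start, is nearly optimal.

We have not identified a limiting constant in Theorem 1, and we do not claim that the exponent in Theorem 2 is optimal. Multidimensional $G$-Brownian motion with a general set of covariance matrices is not covered.

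## Appendix A: Proof of Lemma 1

Write (2) as $\rho v_\lambda=H_\lambda(y,v_\lambda',v_\lambda'')$. Uniformly in $\lambda\in[0,1]$, the function $H_\lambda(y,p,q)$ is Lipschitz in $p$ and has difference quotients in $q$ between $c$ and $C$. It is Lipschitz in $y$ for bounded $(p,q)$. Moreover $|H_\lambda(y,0,0)|\le C$ and $0\le H_\lambda-H_0\le\lambda\ln|U|$.

Hence (2) is equivalent to $v_\lambda''=F_\lambda(y,v_\lambda,v_\lambda')$. Here $F_\lambda$ has linear growth in its last two arguments and is Lipschitz when they are bounded. For a large constant $M$, we have $F_\lambda(y,-M,0)\le0\le F_\lambda(y,M,0)$.

Under these conditions, Nagumo's theorem on lower and upper solutions [21] gives a solution on $[-R,R]$ with zero boundary values and with values in $[-M,M]$. On intervals of length at least $1$ and for every $\eta>0$,
$$\|w'\|_\infty\le\eta\|w''\|_\infty+C_\eta\|w\|_\infty. \tag{A.1}$$
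Together with the equation, this bounds the solutions in $C^2$, uniformly in $R\ge1$ and $\lambda$. Their second derivatives are then uniformly Lipschitz. Letting $R\to\infty$ along a subsequence proves existence.

The difference $w=v_\lambda-v$ solves $\rho w=a_2w''+a_1w'+e$, where $c\le a_2\le C$, $|a_1|\le C$ and $|e|\le\lambda\ln|U|$. The maximum principle for bounded functions gives $\|w\|_\infty\le C\lambda$. The equation and (A.1) then give $\|w\|_{C^2}\le C\lambda$. The same argument with $e=0$ proves uniqueness. ∎

## Appendix B: Proof of Lemma 3

(i) Choose a convex $C^2$ function $\phi$ with $\phi(x)=0$, $\phi''\ge1_I$ and $|\phi'|\le2|I|$. By Itô's formula,
$$\mathcal I[\tfrac12\gamma\varsigma^2\phi''(Z)]=\mathcal I[\rho\phi(Z)-\beta\phi'(Z)]\le C|I|.$$
For small $c$, the drift of $\cosh(cZ)$ is at most $\frac\rho2\cosh(cZ)$. This gives the exponential bound.

(ii) Put $\eta=\lambda^{1/(4k)}$ and $K=\{y:\operatorname{dist}(y,S)\ge2\eta,\ e^{|y|}\le1/\eta\}$. By (i), $\mathcal I[1_{\{X\notin K\}}]\le C(\eta+\eta^c)$. For $t\in[t_j,t_{j+1})$, the event $|X_t-X_{t_j}|>\eta$ has probability at most $Ch/\eta^2\le C\sqrt\lambda$.

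Suppose that $X_t\in K$ and $|X_t-X_{t_j}|\le\eta$. Then $u^*(X_t)=u^*(X_{t_j})$, and by (A2) every other action has $g(X_{t_j},u)\ge c\sqrt\lambda$. The greedy control never takes such an action. By (3), the Gibbs policy takes one with probability at most $Ce^{-c/\sqrt\lambda}$. Adding the three bounds proves (ii). ∎
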